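# Constant Matrices Make a Complete Recipe for MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

The recipe of Ma, Chen and Fox describes continuous-dynamic samplers by a diffusion matrix and a curl matrix. Its completeness relies on letting both be arbitrary functions of the state. We ask which samplers remain within reach if the matrices ignore the state and only switch at predetermined times. We give an exact answer for confining real-analytic potentials in dimension at least two. Hamiltonian Monte Carlo with a prescheduled preconditioner approximates *every* Markov kernel that preserves the target, unless the target is centrally symmetric. For a symmetric non-Gaussian target, it approximates precisely the kernels that respect the symmetry. For a Gaussian target, it yields only linear autoregressions. One additional auxiliary variable removes both exceptions. We also construct schedules that do not depend on the target and that simulate Hessian-dependent Riemannian dynamics, including their correction term, from gradients alone.

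## 1 Introduction

Many Markov chain Monte Carlo (MCMC) methods follow continuous dynamics that preserve the target distribution. Ma, Chen and Fox [17] showed that such dynamics, for a density proportional to $e^{-H(z)}$, take the form

$$dz=\big[-(D+Q)\nabla H+\Gamma\big]dt+\sqrt{2D}\,dW,\qquad \Gamma_i=\sum_j\partial_j(D_{ij}+Q_{ij}),\tag{1}$$

where $D(z)$ is positive semidefinite and $Q(z)$ is skew-symmetric. Their description has since been extended to manifolds [4] and to time-dependent marginals [10].

Known samplers fall into two groups. Langevin dynamics, Hamiltonian Monte Carlo (HMC) [19] and magnetic HMC [22] have constant matrices, so $\Gamma=0$. Riemannian methods [12, 17, 20] and thermostats [9] have state-dependent matrices. The first group is a finite-dimensional family, whereas the second is parameterized by functions. Constant-matrix samplers can, however, be run one after another. This suggests a question: how much of the recipe do they generate?

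In this paper we show that they typically generate all of it, and every sampler with jumps as well. We also identify all exceptions among analytic targets. The mechanism is that two HMC flows fail to commute by a rotation of the momentum, whose angle is a second derivative of the potential. Further commutators multiply and differentiate these angles. The resulting functions determine the state almost everywhere, unless the target is Gaussian or symmetric.

The closest earlier results come from control theory. Agrachev and Caponigro [1] generate diffeomorphisms using state-dependent multipliers, and Berger and Turaev [5] generate Hamiltonian maps using arbitrary shears. Kazandjian, Pozzoli and Sigalotti [13] need only finitely many specially chosen control potentials; see also [2] for the volume-preserving group. In our setting no nonlinearity may be chosen. The only one available is the gradient of the given potential, and every move must preserve the target. The idea that one non-Gaussian element yields universality goes back to Lloyd and Braunstein [16] in quantum computation. Using commutators to build polynomials in an unknown parameter is familiar from ensemble control [15]. To our knowledge, the classification below and the separation argument behind it are new.

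## 2 A Complete Framework with Constant Matrices

Let $\pi(d\theta)=e^{-U(\theta)}d\theta$ be a probability measure on $\mathbb R^d$. Throughout, $U$ is smooth and $U(\theta)\to\infty$ as $|\theta|\to\infty$. We add a momentum $r\in\mathbb R^m$ with $m\ge2$, and set

$$H(\theta,r)=U(\theta)+\tfrac12|r|^2,\qquad \mu=\pi\otimes\mathcal N(0,I).$$

We allow two kinds of moves. The first resamples $r\sim\mathcal N(0,I)$. The second follows, for a fixed time, the flow

$$\dot\theta=Ar,\qquad \dot r=-A^T\nabla U(\theta),\tag{2}$$

where $A\in\mathbb R^{d\times m}$ is constant. Eq. (2) is Eq. (1) with $D=0$ and constant $Q$. When $A$ is square and invertible, it is HMC with inverse mass matrix $AA^T$ and whitened momentum. Resampling is the long-time limit of Eq. (1) with $D=\mathrm{diag}(0,I)$ and $Q=0$.

A **schedule** is a finite list of such moves that is fixed in advance and begins with resampling. Discarding $r$ at the end gives a Markov kernel on $\theta$ that preserves $\pi$ exactly. Our constructions use only two momentum coordinates, so we carry them out with $m=2$.

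We write $\Pi$ for averaging over $r$, and identify a vector field with its directional derivative. The generator $L_{D,Q}$ of Eq. (1) on $\theta$ alone is characterized by

$$\langle\psi,L_{D,Q}\varphi\rangle_\pi=-\int\nabla\varphi^T(D+Q)\nabla\psi\,d\pi,\qquad \varphi,\psi\in C_c^\infty.\tag{3}$$

In particular, $v_Q=L_{0,Q}$ is a vector field. We call its flow a *curl flow*.

### 2.1 Devising Schedules with a Specified Diffusion Limit

For $a\in\mathbb R^d\setminus\{0\}$, let $\partial_a=a\cdot\nabla_\theta$ and $\nabla_a=(\partial_a,\partial_{r_1},\partial_{r_2})$. For a smooth function $F(\theta,r)$, define

$$V_a[F]=(\nabla_aH\times\nabla_aF)\cdot\nabla_a.$$

This field is divergence-free and conserves $H$. Since the sublevel sets of $H$ are compact, its flow exists for all time and preserves $\mu$. The *basic fields*

$$V_a[r_2]=r_1\partial_a-(\partial_aU)\partial_{r_1},\qquad V_a[r_1]=-r_2\partial_a+(\partial_aU)\partial_{r_2}$$

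are instances of Eq. (2), as are their negatives.

Functions $f(\theta,E)$ of position and energy are evaluated at $E=H$, and $\partial_af$ is taken at fixed $E$. Put

$$\kappa=E-U(\theta),\qquad T_af=\partial_a^2(\kappa f),\qquad R=r_2\partial_{r_1}-r_1\partial_{r_2},\qquad X_{a,f}=V_a[fr_2].$$

Thus $\kappa$ is the kinetic energy and $R$ rotates the momentum. The field $X_{a,f}$ moves $\theta$ with the state-dependent velocity $fr_1a$.

**Lemma 1.** *For smooth $f(\theta,E)$ and $g(\theta,E)$,*

$$[gR,V_a[fr_1]]=V_a[gfr_2],\qquad [gR,V_a[fr_2]]=-V_a[gfr_1],\tag{4}$$

$$[V_a[r_2],V_a[fr_1]]-[V_a[r_1],V_a[fr_2]]=2(T_af)R.\tag{5}$$

*Proof.* On each three-dimensional slice in the directions $a,r_1,r_2$, the expression $V_a[F]G$ is Nambu's bracket [18] with one argument fixed to $H$. This is a Poisson bracket, and its Jacobi identity reads $[V_a[F],V_a[G]]=V_a[V_a[F]G]$.

If $G=G(\theta,E)$, the definition gives $V_a[G]=(\partial_aG)R$. Choose $G$ with $\partial_aG=g$. Eq. (4) then follows from $Rf=0$, $Rr_1=r_2$ and $Rr_2=-r_1$. The left side of Eq. (5) equals

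$$V_a\big[|r|^2\partial_af-2f\partial_aU\big]=2V_a[\partial_a(\kappa f)]=2(T_af)R.\qquad\square$$

Averaging over the momentum turns these fields into the two ingredients of the recipe.

**Lemma 2.** *Let $\varphi\in C_c^\infty(\mathbb R^d)$.*

*(a) If $c(\theta)$ is a smooth vector field and $Z=\sum_iX_{e_i,c_i}$, then $\Pi Z\varphi=0$ and $\Pi Z^2\varphi=L_{cc^T,0}\varphi$.*

*(b) Let $f$ be smooth, and either compactly supported or independent of $E$. Put $\bar f=\Pi(r_1^2f)$. Then $\Pi[X_{b,1},X_{a,f}]\varphi=v_Q\varphi$, where $Q=\bar f\,(ab^T-ba^T)$.*

*Proof.* We have $X_{a,f}\varphi=fr_1\partial_a\varphi$, which gives $\Pi Z\varphi=0$. All these fields are skew-symmetric under $\mu$. For $\psi\in C_c^\infty(\mathbb R^d)$, integration by parts therefore gives

$$\langle\psi,Z^2\varphi\rangle_\mu=-\int(c\cdot\nabla\psi)(c\cdot\nabla\varphi)\,d\pi,$$

$$\langle\psi,[X_{b,1},X_{a,f}]\varphi\rangle_\mu=-\int\bar f\,(\partial_a\varphi\,\partial_b\psi-\partial_b\varphi\,\partial_a\psi)\,d\pi.$$

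Both claims follow by comparison with Eq. (3). $\square$

Taking $f=1$ in Eq. (5) produces $(\partial_a^2U)R$, and Eq. (4) then produces polynomials in the Hessian. These operations are the same for every $U$, which leads to our first theorem.

**Theorem 1.** *Let $c^1(S),\dots,c^k(S)\in\mathbb R^d$ and a skew-symmetric matrix $J(S)$ be polynomials in the entries of a symmetric $d\times d$ matrix $S$. There are schedules $\mathcal S_h$, $0<h\le1$, that do not depend on $U$ and have a fixed number of moves, with the following property. For every $U$, their kernels $K_h$ satisfy*

$$h^{-1}(K_h\varphi-\varphi)\to L_{D,Q}\varphi\quad\text{locally uniformly as }h\to0,\qquad\varphi\in C_c^\infty,$$

*where*

$$D=\sum_lc^l(\nabla^2U)\,c^l(\nabla^2U)^T,\qquad Q=J(\nabla^2U).$$

*If the corresponding diffusion does not explode, then the chain, interpolated with time step $h$, converges to it in law from every starting point.*

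The proof is in Supplement A.

### 2.2 Completeness of Schedules

We now let the schedule depend on the target, though still not on the state. Let $\mathcal K$ be the closure of the set of schedule kernels in the strong operator topology of $L^2(\pi)$. Kernels that agree $\pi$-almost everywhere are identified. We call $\pi$ *centrally symmetric* if it is invariant under a reflection $\sigma(\theta)=2\theta_0-\theta$.

**Theorem 2.** *Let $d\ge2$ and $m\ge2$, and let $U$ be real-analytic.*

1. *If $\pi$ is not centrally symmetric, then $\mathcal K$ consists of all Markov kernels that preserve $\pi$.*
2. *If $\pi$ is centrally symmetric and not Gaussian, then $\mathcal K$ consists of all Markov kernels that preserve $\pi$ and commute with $\sigma$.*
3. *If $\pi$ is Gaussian, then in affine coordinates with $\pi=\mathcal N(0,I)$, the set $\mathcal K$ consists of the kernels $\theta\mapsto\mathcal N(\Lambda\theta,I-\Lambda\Lambda^T)$ with $\|\Lambda\|_{\rm op}\le1$.*

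*Moreover, if $K\in\mathcal K$ has a transition density, there are schedule kernels $K_n$ with*

$$\int\|K_n(\theta,\cdot)-K(\theta,\cdot)\|_{\rm TV}\,\pi(d\theta)\to0.$$

The proof is in Supplement B. Allowing arbitrary well-posed constant-matrix dynamics on $(\theta,r)$ would not enlarge $\mathcal K$. Such dynamics also respect central symmetry, and they are linear when $\pi$ is Gaussian. A different auxiliary distribution does remove the exceptions.

**Corollary 1.** *Let $d\ge1$ and let $U$ be real-analytic. Add a scalar position variable $\xi$ with potential $e^\xi-\xi$, initialized from its invariant law. Then every $\pi$-preserving kernel on $\theta$ is a strong limit of kernels induced by schedules on $(\theta,\xi,r_1,r_2)$.*

*Proof.* The potential $U(\theta)+e^\xi-\xi$ is analytic, confining and not centrally symmetric. Apply part 1 of Theorem 2 to $K\otimes\mathrm{Id}$. $\square$

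### 2.3 Practical Limits

Auxiliary variables cannot be dispensed with.

**Proposition 1.** *Let $K_n$ be finite products of transition kernels of nonexplosive, $\pi$-preserving, constant-matrix dynamics (1) on $\theta$ alone. If $K_n$ converges strongly to a deterministic kernel $\theta\mapsto\Phi(\theta)$, then $U\circ\Phi=U$ almost everywhere.*

The proof is in Supplement C. For $d\ge2$, a compactly supported $Q$ can give $v_Q$ any prescribed value at a point. Every target therefore has curl flows that change $U$, and these are out of reach without auxiliary variables.

Our results concern expressiveness and make no claim of efficiency. Indeed, schedules must be long near a Gaussian. Suppose $|\nabla U(\theta)-\theta|\le\delta$ everywhere. Run a schedule for $\pi$ and for $\mathcal N(0,I)$, with the same starting point and momentum draws. The Gaussian flows are rotations, so the two outputs differ by at most $\delta\int\|A_t\|_{\rm op}\,dt$. A fixed departure from linear behavior thus requires total length at least of order $1/\delta$.

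## 3 Applying the Theory to Existing Samplers

**Riemannian Langevin dynamics.** Consider all targets with $\alpha I\preceq\nabla^2U\preceq\beta I$, where $\alpha>0$. Choose a polynomial $P$ with $|xP(x)^2-1|\le\delta$ on $[\alpha,\beta]$, and let the $c^l(S)$ be the columns of $P(S)$. Theorem 1 gives a single family of schedules whose limiting diffusion matrix is within a factor $1\pm\delta$ of $(\nabla^2U)^{-1}$, for all these targets at once. The limiting drift contains $\Gamma$, which involves third derivatives of $U$. The schedules use only $\nabla U$.

**Riemann HMC and thermostats.** The samplers of [9, 17] have their own auxiliary variables, and their joint Hamiltonians are analytic when $U$ is. Whenever their dynamics preserve the joint target, Corollary 1 approximates their transition kernels. Concatenating the schedules gives convergence of finite-dimensional distributions from any absolutely continuous initial law.

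**Samplers with jumps.** Metropolis–Hastings and Gibbs kernels lie outside Eq. (1). Corollary 1 covers them as well, since it asks only that the kernel preserve $\pi$.

## 4 Conclusion

For analytic targets, state dependence in the complete recipe can be replaced, in the limit, by dependence on time. With Gaussian momenta the only obstructions are central symmetry and Gaussianity. Three auxiliary variables always suffice, and in dimension at least two some are always needed. We have not treated a single momentum coordinate, the classification for non-analytic potentials, or upper bounds on schedule length in Theorem 2.

## References

[1] A. Agrachev and M. Caponigro. Controllability on the group of diffeomorphisms. *Ann. Inst. H. Poincaré C*, 26:2503–2509, 2009.

[2] A. Agrachev and B. Kazandjian. Approximate controllability on the group of volume-preserving diffeomorphisms. arXiv:2601.16939, 2026.

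[3] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[4] A. Barp, S. Takao, M. Betancourt, A. Arnaudon, and M. Girolami. A unifying and canonical description of measure-preserving diffusions. arXiv:2105.02845, 2021.

[5] P. Berger and D. Turaev. Generators of groups of Hamiltonian maps. arXiv:2210.14710, 2022.

[6] Y. Brenier and W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var.*, 16:147–164, 2003.

[7] J. R. Brown. Approximation theorems for Markov operators. *Pacific J. Math.*, 16:13–23, 1966.

[8] P. R. Chernoff. Note on product formulas for operator semigroups. *J. Funct. Anal.*, 2:238–242, 1968.

[9] N. Ding, Y. Fang, R. Babbush, C. Chen, R. D. Skeel, and H. Neven. Bayesian sampling using stochastic gradient thermostats. *NIPS*, 2014.

[10] S. Duffield. A complete decomposition of stochastic differential equations. arXiv:2601.07834, 2026.

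[11] K.-J. Engel and R. Nagel. *One-Parameter Semigroups for Linear Evolution Equations*. Springer, 2000.

[12] M. Girolami and B. Calderhead. Riemann manifold Langevin and Hamiltonian Monte Carlo methods. *J. R. Stat. Soc. B*, 73:123–214, 2011.

[13] B. Kazandjian, E. Pozzoli, and M. Sigalotti. Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations. arXiv:2509.24960, 2025.

[14] P. D. Lax. Approximation of measure preserving transformations. *Comm. Pure Appl. Math.*, 24:133–135, 1971.

[15] J.-S. Li and N. Khaneja. Control of inhomogeneous quantum ensembles. *Phys. Rev. A*, 73:030302, 2006.

[16] S. Lloyd and S. L. Braunstein. Quantum computation over continuous variables. *Phys. Rev. Lett.*, 82:1784–1787, 1999.

[17] Y.-A. Ma, T. Chen, and E. B. Fox. A complete recipe for stochastic gradient MCMC. *NIPS*, 2015.

[18] Y. Nambu. Generalized Hamiltonian dynamics. *Phys. Rev. D*, 7:2405–2412, 1973.

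[19] R. M. Neal. MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*, 2011.

[20] S. Patterson and Y. W. Teh. Stochastic gradient Riemannian Langevin dynamics on the probability simplex. *NIPS*, 2013.

[21] D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

[22] N. Tripuraneni, M. Rowland, Z. Ghahramani, and R. Turner. Magnetic Hamiltonian Monte Carlo. *ICML*, 2017.

---

# Supplementary Material

## A Proof of the Diffusion Limit

**Lie polynomials.** Eq. (5) with $f=1$, followed by polarization in $a$, expresses each $(\partial_i\partial_jU)R$ as a Lie polynomial in the basic fields. By Eq. (4), the same holds for $X_{a,f}$ whenever $f$ is a polynomial in the Hessian. Hence

$$Z_l=\sum_iX_{e_i,\,c_i^l(\nabla^2U)},\qquad Y=\sum_{i<j}[X_{e_j,1},X_{e_i,Q_{ij}}]$$

are Lie polynomials whose coefficients do not depend on $U$.

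**Products of flows.** Let $Z$ be a Lie polynomial of degree at most $n$. We claim that some finite product of basic flows equals $\exp(\tau^nZ)$ as a formal series modulo $\tau^{2n+1}$. The durations in this product are polynomials in $\tau$ that vanish at zero.

Consider the formal Lie algebra spanned by the terms $\tau^jB$, where $B$ is an iterated bracket of length $\ell\le j$. The matching iterated group commutator, with durations $c\tau^{j-\ell+1},\tau,\dots,\tau$, has logarithm $c\tau^jB$ plus higher-order terms of this algebra. By the Baker–Campbell–Hausdorff formula, appending such commutators removes the lowest-order error. Repeating through order $2n$ proves the claim.

**Remainders.** Let $\Phi_\tau$ be the resulting map. Restrict $\theta$ to a compact set and suppose $|r|\le\tau^{-1/2}$. For small $\tau$, the position moves by only $O(\tau^{1/2})$ during the whole product. Applying any $j$ basic fields to $\varphi(\theta)$ gives a polynomial of degree at most $j$ in $r$, with smooth coefficients in $\theta$. Taylor's formula along the successive flows therefore has remainder $O(\tau^{2n+1}(1+|r|)^{2n+1})$. The event $|r|>\tau^{-1/2}$ contributes less than any power of $\tau$. Consequently, locally uniformly,

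$$\Pi(\varphi\circ\Phi_\tau)=\varphi+\tau^n\Pi Z\varphi+\tfrac12\tau^{2n}\Pi Z^2\varphi+O(\tau^{2n+1}).$$

**The schedule.** Use this construction for each $Z_l$ with $\tau^n=\sqrt{2h}$, and for $Y$ with $\tau^n=h$. Resample before each block. By Lemma 2, the difference quotients of the blocks converge to $L_{c^l(c^l)^T,0}\varphi$ and $v_Q\varphi$, respectively. Each block moves $\theta$ farther than any fixed distance with probability $o(h)$, locally uniformly. The limits therefore add under concatenation, giving $L_{D,Q}\varphi$.

Such convergence of generators implies convergence in law of the interpolated chains, provided the coefficients are continuous and the limiting martingale problem is well posed [21, Lemma 11.2.1 and Theorem 11.2.3]. Here the drift and the noise vectors $c^l(\nabla^2U)$ are smooth, so well-posedness follows from nonexplosion. $\square$

## B Proof of Completeness

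The main argument has four steps.

- Commutators provide an algebra of admissible velocity factors $f(\theta,E)$.
- This algebra separates almost all states, up to the reflection $\sigma$.
- Averaging over the momentum then yields every compactly supported curl flow allowed by symmetry.
- Curl flows permute small cubes, and such permutations approximate all kernels.

We first dispose of necessity and the Gaussian case. Affine changes of $\theta$ carry schedules to schedules, so in the symmetric case we take $\sigma(\theta)=-\theta$. All moves then commute in law with $(\theta,r)\mapsto(-\theta,-r)$. Together with invariance of $\pi$, this proves necessity in parts 1 and 2.

For $\pi=\mathcal N(0,I)$, the flows (2) are rotations, and they generate $SO(d+m)$. Thus every schedule kernel has the form in part 3. These kernels form a compact set, being a continuous image of $\{\|\Lambda\|_{\rm op}\le1\}$. Conversely, $SO(d+m)$ supplies every orthogonal $\Lambda$. Resampling followed by a rotation of the $(\theta_i,r_1)$ plane supplies $\Lambda=\mathrm{diag}(1,\dots,\cos t,\dots,1)$. The singular value decomposition now gives every contraction exactly.

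From now on $U$ is not quadratic. In the symmetric case, the word *admissible* means even in $\theta$. Otherwise it imposes no condition.

### B.1 An algebra of velocity factors

Write $e^{tY}$ for composition with the flow of $Y$. Let $\mathcal G$ be the strong closure, on $L^2(\mu)$, of the products of basic flows. Let $\mathfrak g$ consist of the smooth divergence-free fields $Y$ such that $YH=0$ and $e^{tY}\in\mathcal G$ for all $t\in\mathbb R$.

These flows preserve the compact sets $\{H\le e\}$. On each such set, the usual product formulas for sums and commutators converge uniformly, as do the flows of fields converging in $C^1$. Pointwise convergence of measure-preserving maps to a measure-preserving map implies strong convergence of the composition operators. Hence $\mathfrak g$ is a Lie algebra, and it is closed under $C^1_{\rm loc}$ convergence to smooth fields.

For $Y\in\mathfrak g$, the operator $\Pi e^{tY}$ on functions of $\theta$ belongs to $\mathcal K$. Also, $\mathcal K$ is closed under products, since its elements are contractions.

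Let $\mathcal A$ be the unital algebra generated by the smooth functions $g(\theta,E)$ with $gR\in\mathfrak g$. By Eq. (4), both $V_a[fr_1]$ and $V_a[fr_2]$ lie in $\mathfrak g$ for all $f\in\mathcal A$. Together with Eq. (5), this gives

$$X_{a,f}\in\mathfrak g\quad\text{and}\quad T_af\in\mathcal A\qquad\text{for all }f\in\mathcal A.\tag{S.1}$$

### B.2 Separation of states

Let

$$M=\{(\theta,E):E\ge U(\theta)\},\qquad M^*=\{(\theta,E):E>U(\theta),\ \nabla^3U(\theta)\ne0\}.$$

**Lemma 3.** *Suppose every function in $\mathcal A$ takes the same value at $P=(\theta,E)\in M^*$ and at $\tilde P=(\tilde\theta,\tilde E)\in M$. Then either $\tilde P=P$, or $\pi$ is centrally symmetric and $\tilde P=(\sigma\theta,E)$.*

*Proof.* Choose $a$ with $\partial_a^3U(\theta)\ne0$. Write primes for $\partial_a$, and set $T=T_a$ and $f=T1=\kappa''\in\mathcal A$. For $g\in\mathcal A$,

$$2\kappa f'g'=T(fg)-fTg-gTf+f^2g\in\mathcal A.$$

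In particular, $w=\kappa(f')^2\in\mathcal A$, and $w(\tilde P)=w(P)>0$.

On $\{w\ne0\}$, consider the algebra $\mathcal A_w=\{g/w^j:g\in\mathcal A,\ j\ge0\}$. Its elements still agree at $P$ and $\tilde P$. It is preserved by the derivation

$$\mathsf d g=g'/f'=\kappa f'g'/w.$$

Now

$$\mathsf dw=\kappa'f'+2\kappa f'',\qquad Tf-f^2=2\kappa'f'+\kappa f''.$$

Hence $\kappa f''\in\mathcal A_w$, and so $u=f''/(f')^2=\kappa f''/w\in\mathcal A_w$. Define $I_j=\kappa^{(j)}(f')^{2-j}$. Then

$$I_0=w,\qquad I_{j+1}=\mathsf dI_j-(2-j)uI_j,$$

so every $I_j$ lies in $\mathcal A_w$. With $\lambda=f'(P)/f'(\tilde P)$, the equalities $I_j(P)=I_j(\tilde P)$ become

$$\lambda^j\kappa^{(j)}(\tilde P)=\lambda^2\kappa^{(j)}(P),\qquad j\ge0.$$

By analyticity,

$$\tilde E-U(\tilde\theta+\lambda x)=\lambda^2\big(E-U(\theta+x)\big)\tag{S.2}$$

for all $x\in\mathbb Ra$.

The number $\lambda^2=\kappa(\tilde P)/\kappa(P)$ does not depend on $a$, and $\lambda$ varies continuously with $a$. Thus $\lambda$ is constant for $a$ in a small ball. Eq. (S.2) holds for $x$ in that ball, and hence for all $x\in\mathbb R^d$.

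Differentiating twice shows that $\nabla^2U$ is invariant under the map $\theta+x\mapsto\tilde\theta+\lambda x$. If $|\lambda|\ne1$, this map or its inverse is a contraction. Iterating it would make $\nabla^2U$ constant, which we have excluded.

If $\lambda=1$, translation by $\tilde\theta-\theta$ changes $U$ by a constant. Since $U\to\infty$ in both directions along any line, this forces $\tilde\theta=\theta$, and then $\tilde E=E$.

If $\lambda=-1$, taking $x=(\tilde\theta-\theta)/2$ gives $\tilde E=E$. Eq. (S.2) then says that $U$ is symmetric about $(\theta+\tilde\theta)/2$. The center is unique, since two centers would make $U$ periodic. $\square$

### B.3 Curl flows

We use Chernoff's theorem [8; 11, Theorem III.5.2]. If $K_h$ are contractions and $h^{-1}(K_h\varphi-\varphi)\to L\varphi$ on a core of the generator $L$ of a contraction semigroup, then $(K_{t/n})^n\to e^{tL}$ strongly. Our cores are always $C_c^\infty\subset L^2(\pi)$. For a product of such families $K_h$, the limits of the difference quotients add.

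Consider the schedule kernel

$$N_s=\prod_{i=1}^d\Pi e^{sX_{e_i,1}}.$$

By Taylor's formula in $L^2(\mu)$ and Lemma 2(a), the difference quotients of $N_{\sqrt{2h}}$ converge to $L_0=\Delta-\nabla U\cdot\nabla$. This operator is essentially self-adjoint on $C_c^\infty$ [3, Section 3.2]. Therefore $e^{tL_0}\in\mathcal K$ for $t\ge0$.

Let $\mathcal Q$ be the set of skew-symmetric $Q\in C_c^\infty$ with $e^{tv_Q}\in\mathcal K$ for all $t\in\mathbb R$. A compactly supported curl flow preserves $C_c^\infty$, which is therefore a core for its generator. By Chernoff's theorem, $\mathcal Q$ is a vector space.

**Lemma 4.** *If $Q_n\in\mathcal Q$, $Q\in C_c^\infty$ and $Q_n\to Q$ in $L^2(\pi)$, then $Q\in\mathcal Q$.*

*Proof.* Put $\epsilon_n=\|Q_n-Q\|_{L^2(\pi)}+1/n$, using the Frobenius norm, and let $G_n=\epsilon_nL_0+v_{Q_n}$. Since $\|\nabla u\|^2\le\|u\|\|L_0u\|$, the skew-symmetric operator $v_{Q_n}$ has relative bound zero with respect to $L_0$. A dissipative perturbation with relative bound less than one generates a contraction semigroup on the same domain [11, Theorem III.2.7]. The graph norms are equivalent, so $C_c^\infty$ remains a core. Applying Chernoff's theorem to $e^{h\epsilon_nL_0}e^{hv_{Q_n}}$ gives $e^{tG_n}\in\mathcal K$.

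For $\varphi\in C_c^\infty$, let $u_t=e^{tv_Q}\varphi\in C_c^\infty$ and $y_t=e^{tG_n}\varphi-u_t$. By Eq. (3),

$$\begin{aligned}\tfrac12\tfrac{d}{dt}\|y_t\|^2&=-\epsilon_n\|\nabla y_t\|^2-\int\nabla u_t^T(\epsilon_nI+Q_n-Q)\nabla y_t\,d\pi\\&\le-\epsilon_n\|\nabla y_t\|^2+2\epsilon_n\|\nabla u_t\|_\infty\|\nabla y_t\|\\&\le\epsilon_n\|\nabla u_t\|_\infty^2.\end{aligned}$$

Thus $e^{tG_n}\to e^{tv_Q}$ strongly for $t\ge0$. Replacing $Q_n,Q$ by their negatives handles $t<0$. $\square$

**Lemma 5.** *The space $\mathcal Q$ contains every admissible skew-symmetric $Q\in C_c^\infty$.*

*Proof.* Let $q(\theta)$ be admissible and continuous, with compact support in $\{\nabla^3U\ne0\}$. Choose $\beta\in C_c((0,\infty))$ with $\mathbb E[r_1^2\beta(|r|^2/2)]=1$, and put $f_0=q(\theta)\beta(\kappa)$. Then $\bar f_0=q$. Write $M_e=M\cap\{E\le e\}$, and fix $e$ with $\operatorname{supp}f_0\subset\{E<e\}$.

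By Lemma 3, an admissible continuous function supported in $M^*$ takes equal values at any two points of $M$ that $\mathcal A$ does not separate. By the Stone–Weierstrass theorem, such a function is a uniform limit of elements of $\mathcal A$ on each compact subset of $M$.

Given $\delta>0$, choose $g\in\mathcal A$ with $|g-f_0|<\delta$ on $M_e$. Choose a smooth $\chi$ that vanishes on $[-\delta,\delta]$ and satisfies $|\chi(x)-x|\le2\delta$. Set $f=\chi(g)$ on $M_e$, and $f=0$ elsewhere. Then $f$ is smooth, is supported in $\operatorname{supp}f_0$, and satisfies $|f-f_0|\le3\delta$.

We claim that $X_{a,f}\in\mathfrak g$. Take an admissible continuous $f_1$ that equals one on $\operatorname{supp}f_0$ and has compact support in $M^*\cap\{E<e\}$. For any $e'>e$, choose $g_1\in\mathcal A$ within $1/4$ of $f_1$ on $M_{e'}$. Let $\chi_1$ be smooth, equal to zero below $1/4$ and to one above $3/4$. Then

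$$f=\chi(g)\chi_1(g_1)\quad\text{on }M_{e'}.$$

Approximate $\chi$ and $\chi_1$ by polynomials in $C^2$ on bounded intervals, and let $e'\to\infty$. This exhibits $f(\theta,H)$ as a $C^2_{\rm loc}$ limit of elements of $\mathcal A$. The claim follows from Eq. (S.1) and the closedness of $\mathfrak g$.

Consequently $Y=[X_{b,1},X_{a,f}]$ is a compactly supported element of $\mathfrak g$. Lemma 2(b) and Chernoff's theorem, applied to $\Pi e^{\pm hY}$, give $\bar f(ab^T-ba^T)\in\mathcal Q$. Moreover, $|\bar f-q|\le3\delta$.

The zero set of $\nabla^3U$ is null, because $U$ is analytic and not quadratic. The functions $q$ are therefore dense among admissible functions in $L^2(\pi)$. Linearity and Lemma 4 finish the proof. $\square$

### B.4 From curl flows to all kernels

This step follows the classical approximation by permutations [6, 7, 14], also used in [13]. We give the details because the symmetry must be respected.

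**Flattening the target.** The map

$$\Psi(\theta)=\Big(\int_0^{\theta_1}e^{-U(s,\theta_2,\dots,\theta_d)}ds,\ \theta_2,\dots,\theta_d\Big)$$

is a diffeomorphism onto a connected open set $\Omega$. It sends $\pi$ to Lebesgue measure on $\Omega$, and it is odd in the symmetric case. By Eq. (3), it transforms curl matrices by $Q\mapsto(\nabla\Psi)Q(\nabla\Psi)^T$, where $\nabla\Psi$ is the Jacobian matrix. Lemma 5 thus provides all admissible compactly supported curl flows for Lebesgue measure on $\Omega$.

**Exchanging two cubes.** Take two equal dyadic cubes in $\Omega$ that share a face. Rescale their union to $[-1,1]\times[-\frac12,\frac12]\times[0,1]^{d-2}$. The function

$$\rho=\big(y_1^{2k}+(2y_2)^{2k}\big)^{1/k}$$

is even and homogeneous of degree two. All nonzero orbits of its planar Hamiltonian flow therefore have the same period, and the map at half that period is $(y_1,y_2)\mapsto(-y_1,-y_2)$.

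Set $Q_{12}=-Q_{21}=\chi(\rho)\eta(y_3,\dots,y_d)$, with all other entries zero. Here $\chi$ is smooth, is constant near zero, has derivative one on $[\delta,1-2\delta]$, and vanishes above $1-\delta$. The cutoff $\eta\in C_c^\infty((0,1)^{d-2})$ equals one on $[\delta,1-\delta]^{d-2}$. As $k\to\infty$ and $\delta\to0$, the half-period maps converge in measure to a measure-preserving map that exchanges the two cubes and fixes everything else. In case 1 this exchange belongs to $\mathcal K$.

In case 2 we use $Q(y)+Q(-y)$ and obtain the exchange together with its mirror image. The two pairs of cubes have disjoint interiors, because for $d\ge2$ a dyadic cube neither equals nor shares a face with its mirror image.

**Permuting cubes.** Consider a finite family of equal dyadic cubes in $\Omega$ that is connected through faces. In case 1 the exchanges generate all its permutations.

In case 2, suppose the family is symmetric. Take a spanning tree of the graph of mirror pairs and lift it to a set of representatives. Its edges generate all permutations of the representatives. By connectedness, some representative also adjoins the mirror image of another. Adding this exchange generates all signed permutations with an even number of sign changes. Hence every permutation commuting with reflection is available, after modification on at most one mirror pair.

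**Weak approximation.** Let $K$ be a kernel as in part 1 or 2, transported to $\Omega$. Choose such a family $\{B_i\}$, with diameters below $\delta$, that covers all but measure $\delta$ of $\Omega$. For example, take all closed cubes of a fine grid that meet a large compact connected subset, chosen symmetric in case 2.

Put $\gamma_{ij}=\int_{B_i}K(y,B_j)\,dy$. Each row and column sum is at most the volume of a cube, and $\sum_{ij}\gamma_{ij}\ge1-2\delta$. Subdivide the cubes into smaller ones of volume $\omega$. There is a permutation sending at least $\lfloor\gamma_{ij}/\omega\rfloor$ small cubes from $B_i$ to $B_j$, for all $i,j$. In case 2 it can be chosen to commute with reflection, and the modification above affects mass at most $2\omega$.

Letting $\omega\to0$ and then $\delta\to0$, we obtain kernels in $\mathcal K$ whose stationary two-point laws converge weakly to that of $K$. Since the marginals are fixed, the kernels converge to $K$ in the weak operator topology. A diagonal argument gives *schedule* kernels $K_n$ with the same property.

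**Strong approximation.** For small $s>0$, the kernel $N_s$ has a density $n_s(\theta,\theta')$ with respect to $\pi$, for almost every $\theta$. Indeed, its output is an analytic function of $\theta$ and the $d$ resampled values of $r_1$. At any fixed input, the Jacobian determinant in those $d$ values is $s^d(1+o(1))$ as $s\to0$. For small $s$ it is therefore nonzero almost everywhere.

For bounded $\varphi$, the functions $K_n\varphi$ are uniformly bounded and converge weakly to $K\varphi$. Integrating against $n_s(\theta,\cdot)$ gives $N_sK_n\varphi\to N_sK\varphi$ almost everywhere, and hence in $L^2(\pi)$. Thus $N_sK\in\mathcal K$. Since $N_s\to I$ strongly as $s\to0$, we conclude that $K\in\mathcal K$.

**Total variation.** The schedule kernel $N_sK_nN_s$ has density

$$\iint n_s(\theta,x)\,n_s(y,\theta')\,K_n(x,dy)\,\pi(dx).$$

Replace $n_s$ by $\min(n_s,b)$ in both places. The resulting functions converge boundedly and pointwise as $n\to\infty$. The discarded mass is at most $2\|n_s-\min(n_s,b)\|_{L^1(\pi\otimes\pi)}$, uniformly in $n$. Letting $b\to\infty$ shows that the densities of $N_sK_nN_s$ converge in $L^1(\pi\otimes\pi)$ to that of $N_sKN_s$.

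If $K$ has density $k$, the latter density is $(N_s\otimes N_s^*)k$. It tends to $k$ in $L^1$ as $s\to0$, because both Markov operators tend strongly to the identity. This completes the proof of Theorem 2. $\square$

## C Proof That Auxiliary Variables Are Needed

Let $\varphi=\chi(U)$ be nonzero, with $\chi\in C_c^\infty(\mathbb R)$. Then $\varphi\in C_c^\infty(\mathbb R^d)$, and $v_Q\varphi=0$ for every constant $Q$. The matrix $\int\nabla\varphi\nabla\varphi^Td\pi$ is positive definite. Hence there are $c,C>0$ such that, for all constant $D$ and $Q$,

$$\|L_{D,Q}\varphi\|\le C\operatorname{tr}D,\qquad\langle\varphi,L_{D,Q}\varphi\rangle\le-c\operatorname{tr}D.$$

Consider a succession of such dynamics, with kernel $P$ and total noise $s=\int\operatorname{tr}D_t\,dt$. Let $P_t$ be its kernel up to time $t$. Dynkin's formula gives

$$P\varphi-\varphi=\int P_tL_{D_t,Q_t}\varphi\,dt.$$

It follows that $\|P\varphi-\varphi\|\le Cs$, and likewise for each $P_t$. Since $P_t$ is a contraction,

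$$\|P_t^*\varphi-\varphi\|^2\le2\langle\varphi,\varphi-P_t\varphi\rangle\le2Cs\|\varphi\|.$$

Pairing Dynkin's formula with $\varphi$ now gives $\langle\varphi,P\varphi-\varphi\rangle\le-cs+O(s^{3/2})$. Therefore

$$\|P\varphi\|^2\le\|\varphi\|^2-cs\qquad\text{whenever }s\le s_0,$$

where $s_0>0$ depends only on $\varphi$ and $\pi$.

Let $s_n$ be the total noise of $K_n$. Apply the last bound to a final segment of $K_n$ with total noise $\min(s_n,s_0)$. The earlier segment is a contraction, so

$$\|K_n\varphi\|^2\le\|\varphi\|^2-c\min(s_n,s_0).$$

The deterministic limit preserves $\pi$ and hence preserves norms, which forces $s_n\to0$. Thus $K_n\varphi\to\varphi$ for every function $\varphi=\chi(U)$ as above. A countable family of such $\chi$ separates real numbers, so $U\circ\Phi=U$ almost everywhere. $\square$
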